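# THE PRICE OF EXACT MINIMAXITY IN PREDICTIVE DENSITY ESTIMATION FOR REGRESSION

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_m(A\beta,I)$ be observed, and let the density of $Y\sim N_n(B\beta,I)$ be estimated under Kullback–Leibler loss. How well can an exactly minimax estimator do on submodels? For designs such that $B(A'A)^{-1}B'$ has bounded norm, we find the sharp exponential rate, in the effective rank of this matrix, of the smallest relative risk that a minimax estimator can have at a point. Bayes procedures with superharmonic marginals cannot attain this rate. Any point estimator whose error has a small exponential moment can be converted into a minimax predictive estimator at the same cost as a fixed target. These results yield a phase transition for $s$-sparse regression on $p$ Gaussian predictors, when the covariance is known, the correlation matrix has bounded norm, $p/s\to\infty$, and $m/p$ has a limit in $(1,\infty]$. Above an explicit threshold for $n/\log(p/s)$, minimaxity for every realized design is asymptotically free. Below it, the sparse minimax risk is multiplied by a power of $p/s$, which we determine. The threshold is $2/(1-\log2)$ when $m/p\to\infty$.

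## 1. INTRODUCTION

Consider two normal linear models with a common unknown $\beta\in R^p$ and known error variance,

$$X\sim N_m(A\beta,I),\qquad Y\sim N_n(B\beta,I).\tag{1}$$

The vectors $X$ and $Y$ are independent, $A$ has rank $p$, and $B\ne0$. An estimator $\hat p(y|x)$ of the density $p(y|\beta)$ of $Y$ has Kullback–Leibler (KL) risk

$$R(\beta,\hat p)=E_\beta\log\frac{p(Y|\beta)}{\hat p(Y|X)}.$$

Write $\Sigma_A=(A'A)^{-1}$, and let $v_1\ge\dots\ge v_r$ be the positive eigenvalues of $B\Sigma_AB'$. The uniform prior Bayes estimator $\hat p_U$ has the constant risk

$$R_U=\frac12\sum_{i=1}^r\log(1+v_i)=\frac12\log\frac{|A'A+B'B|}{|A'A|}\tag{2}$$

and is minimax (Liang and Barron, 2004). An estimator is therefore *minimax* exactly when its risk is at most $R_U$ on all of $R^p$.

Komaki (2001) and George, Liang, and Xu (2006) showed how to improve on $\hat p_U$ for a multivariate normal mean. George and Xu (2008) and Kobayashi and Komaki (2008) did so for (1). To deal with uncertainty about which predictors matter, George and Xu mixed superharmonic priors over subset models, following George (1986). They proved that these multiple shrinkage estimators are minimax, and they argued informally that the risk should drop substantially near each subset model. This leaves the main question about the program unanswered: can an estimator be exactly minimax and still do as well on the subset models as an estimator with no such obligation?

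Earlier work treats the two requirements separately. Mukherjee and Johnstone (2015) found the asymptotic minimax KL risk for sparse normal means, and Ročková (2023) obtained adaptive rates for sparse regression. Neither imposes minimaxity on $R^p$. Under quadratic loss, Leung and Barron (2006) proved oracle inequalities for mixtures of subset models, while Zhou and Hwang (2005) and Bhagwat, Strawderman, and George (2026) constructed minimax thresholding estimators and proper Bayes minimax multiple shrinkage estimators, respectively. The trade-off between maximum risk and risk at one point was studied for a normal mean by Bickel (1983).

In Section 2, we show for fixed designs with bounded $v_1$ that the smallest risk of a minimax estimator at a point is $R_U\exp\{-J+o(k)\}$. Here $k=\sum v_i/v_1$, and $J$ is an explicit function of the $v_i$ of order $k$. Superharmonic marginals reduce the risk by at most a polynomial factor in $k$. In Section 3, we show that the fixed point can be replaced, at the same cost, by any sufficiently accurate point estimator. The construction uses the part of $X$ that is independent of the least squares estimate of $B\beta$. That part carries no information in the common mean problem, but it does when $r<p$.

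In Section 4, we answer the question for $s$-sparse coefficients and Gaussian designs, under the conditions stated in the abstract. If $p/(m-p)\to v<\infty$, minimaxity is asymptotically free above the threshold

$$n=\frac{\log(p/s)}{\alpha(v)},$$

with $\alpha$ given by (15), and it costs a power of $p/s$ below that threshold. Procedures with superharmonic marginals need $n$ of order at least $(p/s)/\log(p/s)$ even to attain the right rate. The estimators of Section 4 use $s$ and the covariance of the predictors. We do not claim that they are admissible or efficiently computable.

## 2. THE SMALLEST RISK OF A MINIMAX PREDICTIVE ESTIMATOR

We first put (1) in canonical form. Write $B\Sigma_AB'=\Gamma V\Gamma'$, with $V=\mathrm{diag}(v_i)$ and $\Gamma'\Gamma=I_r$. Let $H=V^{-1/2}\Gamma'B$ and $O=A\Sigma_AH'$, so that $O'O=I_r$ and $O'A=H$. Define

$$\xi=H\beta,\qquad T=O'X,\qquad U=X-OT.$$

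Then $T\sim N_r(\xi,I)$ is independent of $U$, $\Gamma'Y\sim N_r(V^{1/2}\xi,I)$, and $\|B\beta\|^2=\xi'V\xi$. The remaining coordinates of $Y$ are standard normal. A density for $\Gamma'Y$ is always understood to be multiplied by their density.

Let $d_i=v_i/(1+v_i)$ and $D=\mathrm{diag}(d_i)$. For any estimate $\tilde\xi$, the KL loss of $N_r(V^{1/2}\tilde\xi,I+V)$ is

$$R_U-\tfrac12\operatorname{tr}D+\tfrac12(\tilde\xi-\xi)'D(\tilde\xi-\xi).\tag{3}$$

The choice $\tilde\xi=T$ gives $\hat p_U$.

Our results involve the effective rank $k=\operatorname{tr}V/v_1$ and the exponent

$$J=\max_{0\le t<1/v_1}J_t,\qquad J_t=\frac12\sum_{i=1}^r\{\log(1-tv_i)+t\log(1+v_i)+(1+t)d_i\}.\tag{4}$$

The function $J_t$ is strictly concave. Let $t^*$ be its maximizer.

In Sections 2 and 3, we fix $\bar v<\infty$ and $\eta\in(0,1)$. The letters $c$ and $C$ denote positive constants that depend only on these two numbers and may change from line to line. When $v_1\le\bar v$, both $R_U$ and $\operatorname{tr}D$ are of order $kv_1$. Moreover,

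$$\operatorname{tr}D\ge kd_1,\qquad k/32\le J\le(1+\bar v)k/2,\qquad(1+t^*)v_1\ge1/16.\tag{5}$$

The first bound holds because $d_i/d_1\ge v_i/v_1$. For the lower bound on $J$, take $t=0$ if $v_1\ge1/3$. Otherwise take $t=1/(4v_1)$, which makes the $i$th summand in (4) at least $tv_i/4$. The other two bounds follow from $J_t\le(1+t)kv_1/2$.

**LEMMA 1.** *If $v_1\le\bar v$, then every minimax $\hat p$ satisfies*

$$R(\beta,\hat p)\ge R_U\exp(-J-\eta k-C)\quad\text{for all }\beta.$$

**Proof.** By translation, it suffices to bound $R(0,\hat p)$. Let $w=\eta k+C_0$, where $C_0\ge1$ will be chosen last. Put

$$t=\min\{t^*,(1-\eta)/v_1\},\qquad\lambda_i=\frac1{1-tv_i}-\frac1{1+v_i},\qquad\mu^2=w+\frac{2(J_t')_+}{v_1},$$

where $J_t'=\partial J_t/\partial t=R_U-\frac12\sum\lambda_iv_i$. Give $\xi$ the prior $N_r(\mu e_1,\mathrm{diag}(\lambda_i))$, and set $\beta=\Sigma_AH'\xi$. Then $A\beta=O\xi$, so the law of $U$ is the same as under $\beta=0$.

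Let $P_1$ be the resulting law of $(X,Y)$, and let $P_0$ be the law under $\beta=0$. Unsubscripted expectations in this proof include the prior. Define

$$Q=\xi'V\xi,\qquad\Delta=\tfrac12EQ-R_U=\tfrac12\mu^2v_1-J_t',\qquad K=\mathrm{KL}(P_1\|P_0).$$

We have $\Delta\ge wv_1/2$, with equality if $t>0$, so $t\Delta\le w/2$. Also $0\le\mu^2-w\le k$, and $\mu^2>w$ only if $1-tv_1=\eta$.

The statistic

$$W=(I+V)^{-1/2}(T+V^{1/2}\Gamma'Y)\sim N_r((I+V)^{1/2}\xi,I)\tag{6}$$

is sufficient in this submodel. Under $P_1$, its coordinates are independent normal variables with variances $(1+v_i)/(1-tv_i)$. The formula for the KL divergence between normal laws gives

$$K-(1+t)\Delta=J_t+\tfrac12\mu^2(1-tv_1),\qquad\text{and hence}\qquad K-\Delta\le J+\tfrac32w.\tag{7}$$

Let $\Lambda=dP_1/dP_0$, and let $\Lambda_X$ be the corresponding likelihood ratio for $X$ alone. Then $E\log\Lambda_X\le E\log\Lambda=K$. The variables $Q$, $\log\Lambda$, and $\log\Lambda_X$ are quadratic polynomials in independent normal variables, and $0<\lambda_i\le Cv_i/v_1$. Thus, for a constant $C_1$ not depending on $C_0$,

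$$EQ\le C_1wv_1,\quad\operatorname{Var}Q\le C_1wv_1^2,\quad\operatorname{Var}\log\Lambda\le C_1w,\quad\operatorname{Var}\log\Lambda_X\le C_1w.\tag{8}$$

Write $g=\hat p(Y|X)/p(Y|0)$. We distinguish two cases.

*Case 1: $v_1\ge1/(C_1+1)$.* Minimaxity implies $E\log g\ge\Delta$. The event $\mathcal E=\{\log\Lambda\le K+w\}$ has $P_1(\mathcal E^c)\le C_1/w$. Also

$$\log g\le\frac{\hat p(Y|X)}{p(Y|\beta)}+\log\frac{p(Y|\beta)}{p(Y|0)}.$$

The first term has mean one, and the second has second moment $EQ^2/4+EQ\le Cw^2$. By the Cauchy–Schwarz inequality, for large $C_0$,

$$u:=E[1_{\mathcal E}\log g]\ge\Delta-1-C\sqrt w\ge\max(2,\Delta-w).$$

The function $\psi(z)=e^z-1-z$ is convex and nonnegative, and $\psi(0)=0$. Since $E_0g=1$, Jensen's inequality and (7) give

$$R(0,\hat p)=E_0\psi(\log g)\ge e^{-K-w}E\psi(1_{\mathcal E}\log g)\ge e^{-K-w}\psi(u)\ge\tfrac12e^{-J-7w/2}.$$

Because $R_U\le Ce^w$, this is at least $cR_Ue^{-J-5w}$.

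*Case 2: $v_1<1/(C_1+1)$.* Let $\ell_\beta(x)$ be the KL loss of $\hat p(\cdot|x)$. For fixed $x$, the inequality $\log g\le2(\sqrt g-1)$ gives $E_0(\sqrt g-1)^2\le\ell_0(x)$. Also $E_0\sqrt g\le1$, and $p(Y|\beta)/p(Y|0)$ has variance $e^Q-1$ under $P_0$. The same inequality, followed by Cauchy–Schwarz, therefore yields

$$\ell_\beta(x)\ge Q/2-2\{(e^Q-1)\ell_0(x)\}^{1/2}.\tag{9}$$

Put $b=(C_1+1)wv_1$, so that $\Delta\le b\le w$, and let $\mathcal E=\{Q\le b,\ \log\Lambda_X\le K+w\}$. By (8), $E[Q1_{\mathcal E^c}]\le Cv_1\sqrt w\le\Delta$ for large $C_0$. Losses are nonnegative, so minimaxity and (9) imply

$$R_U\ge E[\ell_\beta(X)1_{\mathcal E}]\ge R_U+\Delta/2-2\{(e^b-1)e^{K+w}R(0,\hat p)\}^{1/2}.$$

Hence $R(0,\hat p)\ge\Delta^2e^{-K-w-b}/(16b)\ge cR_Ue^{-J-5w}$.

Replacing $\eta$ by $\eta/5$ completes both cases. ■

To attain this bound, we tilt the density of $Y$ at the target by the positive part of an estimate of the amount by which its loss exceeds $R_U$. When the tilted density is too costly to normalize, we switch to a Stein estimator.

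**LEMMA 2.** *There is a constant $\varepsilon_0>0$, depending only on $\eta$ and $\bar v$, with the following property. If $v_1\le\bar v$, there is a predictive estimator $q$ based on $T$ whose risk $R_q(\xi)$ is at most $R_U$ for all $\xi$ and satisfies*

$$R_q(\xi)\le\tfrac12\xi'V\xi+R_U\exp(-J+\eta k+C)\quad\text{when }\|\xi\|^2\le\varepsilon_0k.\tag{10}$$

**Proof.** For bounded $k$, we may take $\hat p_U$, by (5). We therefore assume that $k$ exceeds a large constant.

Put $a=\operatorname{tr}D$, $\delta=\eta kv_1$, and $M=(1+\sqrt{1+\bar v})^2$. Let $\phi$ be the $N_r(0,I)$ density, and let $y$ stand for the value of $\Gamma'Y$. With $W$ as in (6), define

$$S(T,y)=\tfrac12(W'DW-a)-R_U+2\delta,\qquad Z(T)=\int(e^{S(T,y)}-1)_+\,\phi(y)\,dy.$$

Note that $E_\xi S=\frac12\xi'V\xi-R_U+2\delta$. On the event $\mathcal E=\{Z(T)\le\delta,\ T'DT\le Ma\}$, let

$$q(y|T)=\frac{\phi(y)\exp\{S(T,y)_+\}}{1+Z(T)}.$$

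Off $\mathcal E$, let $q$ be $N_r(V^{1/2}\tilde\xi,I+V)$ with

$$\tilde\xi=\Big(1-\frac a{a+T'DT}\Big)T.$$

Denote the loss (3) of this normal density by $\ell_1$. On $\mathcal E$, the loss of $q$ is at most each of

$$\tfrac12\xi'V\xi+Z(T)\qquad\text{and}\qquad\ell_2:=R_U-\delta-\{E_\xi(S|T)-E_\xi S\}.\tag{11}$$

Since $d_1\le a/8$, the identity of Stein (1981), applied as in Bock (1975), gives

$$E_\xi\ell_1\le R_U-\frac{a(a-4d_1)}2E_\xi\frac1{a+T'DT}\le R_U-\frac{a^2}{4(2a+x)},\qquad x:=\xi'D\xi.\tag{12}$$

We first prove minimaxity. Suppose that $x\le16Ma$. Both $\ell_1$ and $\ell_2$ then have mean at most $R_U-ckv_1$. Furthermore,

$$\operatorname{Var}\ell_2\le\operatorname{Var}S=\tfrac12\operatorname{tr}D^2+\xi'VD\xi\le Ckv_1^2.$$

The map $D^{1/2}T\mapsto D^{1/2}\tilde\xi$ is 2-Lipschitz. The Gaussian Poincaré inequality and (12) thus give

$$\operatorname{Var}\ell_1\le4d_1E_\xi(\tilde\xi-\xi)'D(\tilde\xi-\xi)\le4kv_1^2.$$

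It follows that

$$R_q(\xi)\le E_\xi\max(\ell_1,\ell_2)\le R_U-ckv_1+C\sqrt k\,v_1<R_U.$$

If $x>16Ma$, then $\mathcal E$ implies $\|D^{1/2}(T-\xi)\|\ge\sqrt a+\sqrt x/2$. Gaussian concentration and (5) give $P_\xi(\mathcal E)\le e^{-kx/(8a)}$. By (11) and (12), for large $k$,

$$R_q(\xi)\le R_U-\frac{a^2}{5x}+Cxe^{-kx/(8a)}<R_U.$$

We turn to (10). The moment generating function of $W'DW$ gives

$$E_0e^{(1+t)S}=\exp\{-J_t+2(1+t)\delta\}.$$

Since $(e^S-1)_+\le e^{(1+t)S}/(1+t)$, taking $t=t^*$ and using (5) yields

$$E_0Z/\delta\le\frac{16}{\eta k}\exp\{-J+2(1+\bar v)\eta k\}.$$

Gaussian concentration and (5) also give $P_0(T'DT>Ma)\le e^{-J}$. Let $\chi$ be the larger of $\min(Z/\delta,1)$ and $1\{T'DT>Ma\}$. Then $0\le\chi\le1$, and

$$E_0\chi\le2\exp\{-J+2(1+\bar v)\eta k\}.\tag{13}$$

By (11) and Hölder's inequality, with norms taken under $T\sim N_r(0,I)$,

$$R_q(\xi)-\tfrac12\xi'V\xi\le E_\xi[(\delta+\ell_1)\chi]\le\big\|e^{\xi'T-\|\xi\|^2/2}\big\|_{2/\eta}\,\|\delta+\ell_1\|_{2/\eta}\,(E_0\chi)^{1-\eta}.$$

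Suppose that $\|\xi\|^2\le\eta^2k$. The first norm is at most $e^{\eta k}$. The second is at most $CR_U$, because $\ell_1\le R_U+T'DT+x$. By (5) and (13), the product is at most $CR_U\exp\{-J+4(1+\bar v)\eta k\}$. Rescaling $\eta$ proves (10). ■

Combining the two lemmas, with $q$ translated to the target, gives our first main result.

**THEOREM 1.** *For every $\bar v<\infty$ and $\eta>0$, there is a constant $C$ such that, for all designs with $v_1\le\bar v$ and all $\beta_0\in R^p$,*

$$\left|\,\log\frac{\inf\{R(\beta_0,\hat p):\hat p\text{ is minimax}\}}{R_U}+J\,\right|\le\eta k+C.\tag{14}$$

**Example (Nearly equal eigenvalues)**

If all $v_i$ equal $v$, maximizing (4) gives $J=r\alpha(v)$, where

$$\alpha(v)=\frac12\left\{\lambda+\log\frac{1+v}{1+\lambda(1+v)}\right\},\qquad\lambda=\max\left\{\frac{\log(1+v)}v,\frac v{1+v}\right\}.\tag{15}$$

We define $\alpha(0)=(1-\log2)/2$ by continuity. This is the large deviation rate of $P(\chi_r^2>2r)$. More generally,

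$$J/r\to\alpha(v)\quad\text{whenever }v_1\to v\in[0,\infty)\text{ and }v_r/v_1\to1.\tag{16}$$

To see this, put $t=\tau/v_1$. The summands in (4) converge uniformly on compact subsets of $0\le\tau<1$, and they are eventually negative in a fixed neighborhood of $\tau=1$.

We now compare (14) with the procedures of George and Xu (2008). Let $\Sigma_C=(A'A+B'B)^{-1}$ and $\Sigma_w=w\Sigma_A+(1-w)\Sigma_C$. Let $m_\pi(z;\Sigma_w)$ be the marginal density of $N_p(\beta,\Sigma_w)$ under a prior $\pi$. The superharmonicity condition in their Theorem 1(i) is

$$\operatorname{tr}\{(\Sigma_A-\Sigma_C)\nabla^2m_\pi(z;\Sigma_w)\}\le0\quad\text{for all }z\text{ and all }w\in[0,1],\tag{17}$$

where $\nabla^2$ is the Hessian. This condition is linear in $\pi$, so it holds for all the multiple shrinkage priors of their Theorem 3.

**THEOREM 2.** *Suppose that $v_1\le\bar v$ and that the marginals of $\pi$ are finite and satisfy (17). Then the Bayes predictive estimator $\hat p_\pi$ satisfies*

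$$R(\beta,\hat p_\pi)\ge c\,\frac{\operatorname{tr}V^2}{\operatorname{tr}V}\ge\frac{cR_U}{k^2}\quad\text{for all }\beta,$$

*where $c>0$ depends only on $\bar v$.*

**Proof.** Choose coordinates in which $\Sigma_A=I$ and $\Sigma_C=I-D$, with $D$ padded by zeros. For $Z\sim N_p(\beta,\Sigma_w)$, put

$$S=\Sigma_w^{-1}(Z-\beta),\qquad g=\nabla\log m_\pi(Z;\Sigma_w)+S,\qquad Q=S'DS-\operatorname{tr}(D\Sigma_w^{-1}).$$

Condition (17) reads $\operatorname{tr}(D\nabla g)+Q-2S'Dg+g'Dg\le0$. Integration by parts against a compactly supported Lipschitz function $\varphi\ge0$ gives

$$E[\varphi(Q+g'Dg)]\le E[(\varphi S+\nabla\varphi)'Dg].\tag{18}$$

Taking for $\varphi$ the squares of cutoff functions increasing to one shows that $Eg'Dg<\infty$. The matrix $\nabla g$ is a rescaled posterior covariance, so $\operatorname{tr}(D\nabla g)\ge0$. The same cutoffs then give $E\operatorname{tr}(D\nabla g)=ES'Dg$.

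Equations (20)–(22) of George and Xu (2008) state that

$$R(\beta,\hat p_\pi)=R_U+\int_0^1E\left[\frac{\operatorname{tr}(D\nabla^2m_\pi)}{m_\pi}-\frac12(g-S)'D(g-S)\right]dw.$$

Since $R_U=\frac12\int_0^1\operatorname{tr}(D\Sigma_w^{-1})\,dw$, the right side equals $\frac12\int_0^1Eg'Dg\,dw$. This is the regression form of an identity of Brown, George, and Xu (2008).

Now take $\varphi=Q_+$ in (18), again by way of cutoffs. The Cauchy–Schwarz inequality gives

$$(EQ_+^2)^2\le2\{E[Q^2S'DS]+E[\nabla Q'D\nabla Q]\}\,Eg'Dg.$$

Here $Q=\sum b_i(N_i^2-1)$, with independent standard normal $N_i$ and $d_i\le b_i\le v_i$. Thus $EQ=0$ and $EQ^4\le15(EQ^2)^2$, which imply $EQ_+^2\ge c\operatorname{tr}V^2$. The expression in braces is at most $C\operatorname{tr}V^2\operatorname{tr}V$. This proves the first inequality. The second follows from $\operatorname{tr}V^2\ge v_1^2$ and $R_U\le kv_1/2$. ■

**Example (continued)**

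When $A=B$, we have $R_U=(p/2)\log2$. Every prior satisfying (17) then has risk bounded below by an absolute constant, whereas a minimax estimator can have risk $\exp\{-(\alpha(1)+o(1))p\}$ at its target. Here $\alpha(1)\approx0.258$.

## 3. MINIMAX SHRINKAGE TOWARD ESTIMATED TARGETS

Under model uncertainty, the target must be chosen from the data. A target that depends only on $U$ is independent of $T$, so shrinking toward it preserves minimaxity. Green and Strawderman (1991) used this principle to combine independent estimators. The difficulty is that good model selection procedures use all of $X$. We remove their dependence on $T$ by repeatedly replacing $T$ with a value simulated from the current estimate.

For an estimator $F=F(X)$ of $\xi$ and a number $\lambda\ge1$, define the exponential risk

$$\rho_\lambda(\beta)=\lambda^{-1}E_\beta\big[\exp(\lambda\|F-\xi\|^2)-1\big].$$

We will use the Donsker–Varadhan inequality

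$$E_Pf\le\mathrm{KL}(P\|P')+\log E_{P'}e^f.\tag{19}$$

**LEMMA 3.** *For every $F$ and $\lambda\ge1$, there is a randomized estimator $\hat\xi$, depending on $X$ only through $U$, such that for all $\beta$ and all $u\ge1$,*

$$E_\beta\|\hat\xi-\xi\|^2\le(1+1/\lambda)\rho_\lambda(\beta),\qquad P_\beta(\|\hat\xi-\xi\|^2>u)\le\frac{6\rho_\lambda(\beta)}{\lambda u}.\tag{20}$$

**Proof.** Let $N_0,N_1,\dots$ be independent $N_r(0,I)$ vectors, independent of the data. Define

$$\hat\xi_0=0,\qquad\hat\xi_{j+1}=F\big(U+O(\hat\xi_j+N_j)\big).$$

Fix $\beta$ with $\rho=\rho_\lambda(\beta)<\infty$, and put $\Delta_j=E_\beta\|\hat\xi_j-\xi\|^2$. The vector $U+O(\xi+N_j)$ has the law of $X$. Conditioning on $(U,\hat\xi_j)$ shows that the KL divergence of the law of $U+O(\hat\xi_j+N_j)$ from the law of $X$ is at most $\Delta_j/2$. Hence (19) gives, for $f\ge0$,

$$Ef(\hat\xi_{j+1})\le\Delta_j/2+E[e^{f(F)}-1].\tag{21}$$

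With $f(z)=\lambda\|z-\xi\|^2$, this becomes $\Delta_{j+1}\le\Delta_j/(2\lambda)+\rho$. Therefore

$$\Delta_j\le2^{-j}\|\xi\|^2+(1+1/\lambda)\rho.$$

Next take $f(z)=(\lambda u/2)1\{\|z-\xi\|^2>u\}$. By Markov's inequality, the last term of (21) is at most

$$\lambda\rho\,\frac{e^{\lambda u/2}-1}{e^{\lambda u}-1}\le2\rho.$$

Thus the $\hat\xi_j$ satisfy both bounds in (20) in the limit superior.

Finally, we use the compactness of randomized rules (Le Cam, 1955; Balder, 1984). In a dominated Euclidean model with a compact metric action space, every sequence of rules has a convergent subsequence. Along it, the expectation of every nonnegative measurable loss that is lower semicontinuous in the action is lower semicontinuous, at every parameter value. Apply this to the rules $\hat\xi_j$, with observation $U$ and action space $R^r\cup\{\infty\}$. The limit satisfies (20). If $\rho_\lambda$ is finite somewhere, the limit is finite almost surely under every $\beta$, because the laws of $U$ are mutually absolutely continuous. Otherwise there is nothing to prove. ■

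**THEOREM 3.** *For every $\bar v<\infty$ and $\eta>0$, there is a constant $C$ with the following property. For all designs with $v_1\le\bar v$, every estimator $F$ of $\xi$, and every $\lambda\ge1$, there is a minimax $\hat p$ such that, for all $\beta$,*

$$R(\beta,\hat p)\le\Big(1+\frac C\lambda\Big)\frac{v_1}2\rho_\lambda(\beta)+R_U\exp(-J+\eta k+C).\tag{22}$$

**Proof.** If $\varepsilon_0k<1$, take $\hat p_U$. Otherwise, take $q$ from Lemma 2 and $\hat\xi$ from Lemma 3. Let $\hat p$ be the average of

$$q(\Gamma'y-V^{1/2}\hat\xi\mid T-\hat\xi)$$

over the randomization in $\hat\xi$. Since $\hat\xi$ is independent of $(T,Y)$, convexity gives

$$R(\beta,\hat p)\le ER_q(\xi-\hat\xi)\le R_U.$$

By (10), the middle expression is also at most

$$\frac{v_1}2E\|\hat\xi-\xi\|^2+R_Ue^{-J+\eta k+C}+R_U\,P(\|\hat\xi-\xi\|^2>\varepsilon_0k).$$

Now apply (20) and $R_U\le kv_1/2$. ■

The last term in (22) does not depend on how many models $F$ searches through. By Theorem 1, its exponent cannot be improved even when $F$ is constant.

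For random designs with $E\|A\|^2<\infty$, the limit in Lemma 3 can be taken with $(A,B,U)$ as the observation, since $\|\xi\|\le\|A\beta\|$. The resulting $\hat p$ is jointly measurable and minimax for each design. It satisfies (22) averaged over the set of designs on which it is used. This is the form needed in Section 4.

When the future sample is large, a second construction is available. It spends the risk gain of a multiple shrinkage estimator, in the sense of George (1986), on a mixing weight for an arbitrary predictive estimator.

**LEMMA 4.** *Let $\Theta$ be a union of $M$ subspaces of dimension at most $s$. Suppose that $s+4\le j\le r$, and put $\nu=j-s-3$. For every predictive estimator $\tilde p$, there is a minimax $\hat p$ such that*

$$R(\beta,\hat p)\le R(\beta,\tilde p)+\log\Big(1+\frac{(p+1)M^{2/\nu}}{\nu d_j}\Big)\quad\text{for all }\beta\in\Theta.$$

**Proof.** For each of the subspaces $G$, let $u_G=1+\|(P_A-P_{AG})X\|^2$, where $P_A$ and $P_{AG}$ are the orthogonal projections onto $AR^p$ and $AG$. Write $X=U+OT$, and take all derivatives with respect to $T_1,\dots,T_j$. Then $\operatorname{tr}\nabla^2u_G\ge2(j-s)$ and $\|\nabla u_G\|^2\le4u_G$. Hence

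$$\operatorname{tr}\nabla^2u_G^{-\nu/2}\le-\nu u_G^{-\nu/2-1}.$$

For $h=\sum_Gu_G^{-\nu/2}$, the power mean inequality gives

$$-d_j\frac{\operatorname{tr}\nabla^2h}h\ge\nu d_j\Big(\frac hM\Big)^{2/\nu}\ge\gamma(X):=\frac{\nu d_jM^{-2/\nu}}{\min_Gu_G}.$$

Put $\tilde\xi_i=T_i+(d_j/d_i)\partial_i\log h$ for $i\le j$, and $\tilde\xi_i=T_i$ for $i>j$. Let $\hat p_0$ be $N_r(V^{1/2}\tilde\xi,I+V)$. The first two derivatives of $\log h$ are bounded, so (3) and Stein's identity give

$$R(\beta,\hat p_0)-R_U\le d_jE\big[\operatorname{tr}\nabla^2\log h+\tfrac12\|\nabla\log h\|^2\big]\le-E\gamma.$$

Take $\hat p=e^{-\gamma}\hat p_0+(1-e^{-\gamma})\tilde p$. Its loss exceeds that of $\hat p_0$ by at most $\gamma$, so it is minimax. Its loss exceeds that of $\tilde p$ by at most $\log(1+1/\gamma)$. The result follows from Jensen's inequality and the bound $E_\beta u_G\le p+1$ for $\beta\in G$. ■

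## 4. MINIMAX PREDICTIVE ESTIMATION NEAR SPARSE MODELS

Now let the rows of $A$ and $B$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ known and positive definite. Both matrices are observed. Let $\Theta$ be the set of all $\beta$ with at most $s\ge1$ nonzero coordinates, with no restriction on their size. We consider sequences of problems in which

$$p/s\to\infty,\qquad m>p,\qquad\frac p{m-p}\to v\in[0,\infty),\tag{23}$$

and in which the correlation matrix of $\Sigma$ has bounded norm. These assumptions hold throughout the section, and constants may depend on the sequence. Put $L=s\log(p/s)$, so that $L\to\infty$ and $L=o(p)$.

We compare the two quantities

$$R^*=\inf_{\hat p}\,\sup_{\beta\in\Theta}E_{A,B}R(\beta,\hat p),\qquad R^*_{\mathcal M}=\inf_{\hat p\in\mathcal M}\,\sup_{\beta\in\Theta}E_{A,B}R(\beta,\hat p),$$

where $\mathcal M$ consists of the estimators that are minimax on $R^p$ for almost every realized $(A,B)$. The ratio $R^*_{\mathcal M}/R^*$ is the price of exact minimaxity.

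The next two lemmas identify the denominator when $n=o(m)$. The first uses increments of mutual information, as in the area argument of Reeves, Xu, and Zadik (2019).

**LEMMA 5.** *If $n=o(m)$, then $R^*\ge(1-o(1))nL/m$.*

**Proof.** Rescale the predictors so that $\Sigma$ has unit diagonal. By the paving theorem of Marcus, Spielman, and Srivastava (2015), the indices of a symmetric matrix with zero diagonal can be split into $O(\varepsilon^{-4})$ sets, on each of which the principal submatrix has at most $\varepsilon$ times the original norm. Apply this to $\Sigma-I$ with $\varepsilon=1/\log(p/s)$, and keep the largest set. We obtain $s$ disjoint groups of $M$ predictors, with $\log M\sim\log(p/s)$, on whose union $\|\Sigma-I\|\le\varepsilon'=o(1)$.

Fix $\eta\in(0,1/2)$. Let the prior choose one predictor uniformly and independently from each group and give it the coefficient $a>0$, where $a^2=2(1-2\eta)\log M/m$. Then $\beta'\Sigma\beta\sim sa^2\to0$.

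Let $I_j$ be the mutual information between $\beta$ and $j$ rows with their responses. The Bayes risk is $I_{m+n}-I_m$. The sequence $I_j$ is concave, because the observations are independent and identically distributed given $\beta$. With $N=\lceil(1+\eta)m\rceil$, we therefore have, eventually,

$$R^*\ge\frac n{N-m}(I_N-I_m).\tag{24}$$

The maximum entropy property of the normal law gives $I_m\le mI_1\le(1+o(1))msa^2/2$.

To bound $I_N$, write each row on the selected predictors as $\sqrt{1-\varepsilon'}\,g+h$, with $g$ standard normal and $h$ an independent normal vector. The vector $g$ can be generated from the row by independent randomization. Keeping only the $g$'s and the response vector $Z\in R^N$ thus cannot increase the information. Let $g_i\in R^N$ be the column for predictor $i$, and put

$$\Lambda_i=\exp(ag_i'Z-a^2\|Z\|^2/2).$$

Consider one group, with chosen index $j$. For $i\ne j$ in that group, $E(\Lambda_i\mid\beta,Z,g_j)=1$. By the nonnegativity of KL divergence and Jensen's inequality, the information about $j$ is at least

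$$E\log\frac{M\Lambda_j}{\sum_i\Lambda_i}\ge E\log\frac{M\Lambda_j}{\Lambda_j+M}\ge E\min(\log M,\log\Lambda_j)-\log2.$$

Given $\beta$, the variable $\log\Lambda_j$ has mean $(1+o(1))Na^2/2<\log M$ and variance $O(\log M)$. The last display is therefore at least $(1-o(1))Na^2/2$.

The $s$ chosen indices are independent, so $I_N\ge(1-o(1))Nsa^2/2$. Now (24) gives $R^*\ge(1-2\eta-o(1))nL/m$, and $\eta$ is arbitrary. ■

For the rest of the section, we change coordinates so that $\Sigma=I$. Then $\Theta$ is a union of $M=\binom ps$ subspaces of dimension $s$, with $\log M\le L+s$.

We record three facts about the designs. First, each extreme singular value of an $N\times j$ standard normal matrix crosses the corresponding bound $\sqrt N\pm(\sqrt j+x)$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).

Second, for a fixed unit vector $z$, the variable $z'B\Sigma_AB'z$ is a ratio $\chi_p^2/\chi^2_{m-p+1}$ of independent variables. Put $v_m=p/(m-p)$, which is of order $p/m$. Chi-square tail bounds and a $1/4$-net of at most $9^n$ unit vectors give, for fixed $\varepsilon>0$,

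$$P\big(\|B\Sigma_AB'-v_mI\|>\varepsilon v_m\big)\le e^{-cp}\quad\text{eventually, if }n=o(p).\tag{25}$$

Third, the same representation and Cauchy–Schwarz show that, for every $n$ and every event $\mathcal B$,

$$E[R_U1_{\mathcal B}]\le C(np/m)P(\mathcal B)^{1/2}.\tag{26}$$

Using $\hat p_U$ on a set of designs of probability $e^{-cp}$ thus adds only $o(nL/m)$ to the risk.

The constant 2 in the next lemma was obtained for independent predictors by Guo, Ghosh, Weng, and Maleki (2024). We also need correlated predictors and a tail bound, which we get from the progressive mixture device of Barron (1987).

**LEMMA 6.** *Fix $\varepsilon\in(0,1/2)$. There are an event $\mathcal A$ determined by $A$, with $P(\mathcal A^c)\le e^{-cp}$, and estimators $\bar\beta\in\Theta$ and $\tilde\beta$ based on $(A,X)$, such that, eventually and uniformly over $\beta\in\Theta$,*

$$E[\|\tilde\beta-\beta\|^2\,1_{\mathcal A}]\le\frac{(2+o(1))L}{(1-\varepsilon)m},\tag{27}$$

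$$\|\bar\beta-\beta\|^2+\|\tilde\beta-\beta\|^2\le C(L+\zeta^2)/m\quad\text{on }\mathcal A.\tag{28}$$

*Here $\zeta\ge0$ is a function of $(A,X,\beta)$ with $P(\zeta>x\mid A)\le e^{-x^2/2}$, and the constants may depend on $\varepsilon$. Consequently, $R^*\le(1+o(1))nL/m$.*

**Proof.** Let $A_1$ consist of the first $m_1=\lceil\varepsilon m\rceil$ rows. Let $\mathcal A$ be the event that $\|A_1u\|\ge\sqrt{m_1}\|u\|/2$ for all $u\in\Theta-\Theta$. A union bound over $M^2$ subspaces gives the stated probability.

Let $\bar\beta$ be a least squares estimator over $\Theta$ from these $m_1$ observations. Suppose that $\beta$ lies in the subspace $G_0$. Let $\omega$ be the largest length of a projection of the noise onto one of the $M$ spaces $A_1(G+G_0)$. The least squares inequality gives $\|A_1(\bar\beta-\beta)\|\le2\omega$, so $\|\bar\beta-\beta\|\le4\omega/\sqrt{m_1}$ on $\mathcal A$. Gaussian concentration and a union bound give the stated tail for $\zeta=(\omega-2\sqrt L)_+$.

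Put $\varrho=12\sqrt{L/m_1}$. The set $\{u\in\Theta:\|u-\bar\beta\|\le\varrho\}$ contains a $\sqrt{s/m}$-net $\mathcal N$ of itself with

$$\log|\mathcal N|\le\log M+s\log(1+2\varrho\sqrt{m/s})\le(1+o(1))L.$$

Starting from the uniform prior on $\mathcal N$, form the posteriors after $0,1,\dots,m-m_1$ of the remaining observations. Let $\Pi$ be their average, and let $\tilde\beta$ be the mean of $\Pi$. Then $\|\tilde\beta-\bar\beta\|\le\varrho$, which proves (28).

Condition on the first $m_1$ observations, and suppose that $\|\bar\beta-\beta\|\le\varrho$. For a new row $b$, the chain rule and convexity give

$$E\,\mathrm{KL}\Big(N(b'\beta,1)\,\Big\|\int N(b'u,1)\,\Pi(du)\Big)\le\frac{\log|\mathcal N|}{m-m_1+1}+\frac s{2m}.\tag{29}$$

Write $\theta=b'(u-\beta)$ and $\mu=\int\theta\,d\Pi=b'(\tilde\beta-\beta)$. By (19) with $f(y)=-\mu(y-b'\beta)$, the divergence in (29) is at least

$$-\frac{\mu^2}2-\log\int e^{-\mu\theta}d\Pi\ \ge\ \frac{\mu^2}2-\int(\mu\theta)^2e^{|\mu\theta|}d\Pi.$$

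As functions of $b$, both $\mu$ and $\theta$ are centered normal with variance at most $4\varrho^2\to0$. The last integral therefore has mean $O(\varrho^4)=o(L/m)$, while $\mu^2$ has mean $\|\tilde\beta-\beta\|^2$.

On $\mathcal A$, the remaining event $\|\bar\beta-\beta\|>\varrho$ implies $\zeta>\sqrt L$. By (28), it contributes $o(L/m)$. This proves (27).

For the last assertion, use $N_n(B\tilde\beta,I)$ on $\mathcal A$ and $\hat p_U$ elsewhere. Apply (26) and (27), and let $\varepsilon\downarrow0$. ■

To use Theorem 3, we need the same bound for the exponential risk.

**LEMMA 7.** *Suppose that $n=O(\log(p/s))$, and fix $\varepsilon\in(0,1/2)$ and $\lambda\ge1$. There is a set $\mathcal G$ of designs with $P(\mathcal G^c)\le e^{-cp}$ eventually, on which $r=n$ and $|v_i/v_m-1|\le\varepsilon$ for all $i$. There is also an estimator $F$ such that*

$$\sup_{\beta\in\Theta}E[\rho_\lambda(\beta)1_{\mathcal G}]\le\frac{2+o(1)}{(1-\varepsilon)^2}\,\frac{nL}{mv_m}.$$

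**Proof.** Let $\mathcal G$ be the subset of $\mathcal A$ on which $\|B\Sigma_AB'-v_mI\|\le\varepsilon v_m$ and $\|Bu\|^2\le\varepsilon_1p\|u\|^2$ for all $u\in\Theta-\Theta$. The constant $\varepsilon_1>0$ is chosen below. The probability bound follows from (25) and a union bound over $M^2$ subspaces.

Let $F$ be the projection of $H\tilde\beta$ onto the unit ball centered at $H\bar\beta$. Let $f$, $\tilde f$, and $\bar f$ be the squared distances from $\xi$ to $F$, $H\tilde\beta$, and $H\bar\beta$. The projection lies on the segment between the last two points, and it does not increase the error when $\bar f\le1$. Thus

$$f\le\max(\tilde f,\bar f),\qquad f\le\tilde f+\bar f^2,\qquad f\le2+2\bar f.\tag{30}$$

On $\mathcal G$, we have $\|Hu\|^2\le\|Bu\|^2/\{(1-\varepsilon)v_m\}$. The matrix $B$ is independent of $(A,X)$, and $\|Bu\|^2\sim\|u\|^2\chi_n^2$ for fixed $u$. Put $\tau=nL/(mv_m)$, and note that $\tau\le nL/p\to0$. By (27) and (28),

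$$E[\tilde f1_{\mathcal G}]\le(2+o(1))(1-\varepsilon)^{-2}\tau,\qquad E[(\tilde f^4+\bar f^4)1_{\mathcal G}]=O(\tau^4).\tag{31}$$

Write $\|B(\bar\beta-\beta)\|^2=\chi\|\bar\beta-\beta\|^2$, where $\chi\sim\chi_n^2$ is independent of $\zeta$. On $\mathcal G$, we have $\chi\le\varepsilon_1p$ and $\bar f\le C_2\chi(L+\zeta^2)/p$, with $C_2$ not depending on $\varepsilon_1$. Take $\varepsilon_1=1/(16\lambda C_2)$. Then

$$4\lambda\bar f\le4\lambda C_2\chi L/p+\zeta^2/4\quad\text{on }\mathcal G.$$

Since $nL/p\to0$, the last bound in (30) gives $E[e^{2\lambda f}1_{\mathcal G}]=O(1)$.

Finally, $(e^{\lambda f}-1)/\lambda\le f+\lambda f^2e^{\lambda f}$. By (30), (31), and Cauchy–Schwarz, the expectation of the right side on $\mathcal G$ is at most $E[\tilde f1_{\mathcal G}]+O(\tau^2)$. ■

We can now determine when minimaxity and optimal sparse prediction are compatible.

**THEOREM 4.** *Let the rows of $A$ and $B$ be independent $N_p(0,\Sigma)$ vectors, with $\Sigma$ known and positive definite and with correlation matrix of bounded norm. Assume (23) and that $n/\log(p/s)\to\kappa\in[0,\infty]$. Let $\alpha$ be given by (15).*

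*(i) If $\kappa\alpha(v)>1$, then $R^*_{\mathcal M}/R^*\to1$.*

*(ii) If $\kappa\alpha(v)\le1$, then $R^*_{\mathcal M}/R^*=(p/s)^{1-\kappa\alpha(v)+o(1)}$.*

*(iii) If $n=o(p)$, then every Bayes predictive estimator whose marginals are finite and satisfy (17) for almost every design has, eventually and at every $\beta$,*

$$E_{A,B}R(\beta,\hat p_\pi)\ge c\,\frac{p}{ns\log(p/s)}\,R^*.$$

**Proof.** By Lemmas 5 and 6, $R^*\sim nL/m$ whenever $n=o(m)$. Clearly $R^*_{\mathcal M}\ge R^*$.

Suppose first that $n=O(\log(p/s))$, and fix $\eta>0$. By (16), if $\varepsilon$ is small enough, then eventually $|J-n\alpha(v)|\le\eta n$ on the set $\mathcal G$ of Lemma 7. On that set, $k\le n$, $v_1\le2(v+1)$, and $R_U$ is of order $np/m$.

For a lower bound, apply Lemma 1 at $\beta=0$. For an upper bound, use Theorem 3 with the estimator of Lemma 7 on $\mathcal G$, and use $\hat p_U$ elsewhere. Taking $\lambda$ large and $\varepsilon$ small, we obtain, eventually,

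$$c\,\frac{np}m\,e^{-(\alpha(v)+2\eta)n}\ \le\ R^*_{\mathcal M}\ \le\ (1+\eta)\frac{nL}m+C\,\frac{np}m\,e^{-(\alpha(v)-2\eta)n}.\tag{32}$$

Since $p/L=(p/s)^{1+o(1)}$ and $\eta$ is arbitrary, (32) proves (ii). It also proves (i) when $\kappa<\infty$.

For $\kappa=\infty$, we may pass to subsequences on which either $n=o(m)$ or $n\ge c_0m$ for some $c_0\in(0,1)$.

If $n=o(m)$, divide the future observations into blocks with sizes between $n_0=\lceil2\log(p/s)/\alpha(v)\rceil$ and $2n_0$. Predict each block by the preceding construction, treating the earlier blocks as past data, and multiply the resulting densities. The risks add, and the benchmarks (2) telescope, so the product is minimax. Every past sample size is $(1+o(1))m$, so (23) holds with the same $v$. Because (32) holds along every such sequence, it holds uniformly over the blocks. Summing gives $R^*_{\mathcal M}\le(1+o(1))nL/m$.

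If $n\ge c_0m$, apply Lemma 4 with $j=\lfloor c_0p/4\rfloor$ to an estimator $\tilde p$ whose maximum average risk on $\Theta$ is at most $R^*+1$. Here $\nu$ is of order $p$, and $M^{2/\nu}\to1$. With probability at least $1-e^{-n/32}$, the first $j$ columns of $B$ have smallest singular value at least $\sqrt n/4$. On this event,

$$1/d_j=1+1/v_j\le1+16\|A\|^2/n,$$

and the right side has bounded mean. Use $\hat p_U$ off this event. Lemma 4 and (26) then give $R^*_{\mathcal M}\le R^*+O(1)$. Now $R^*$ is nondecreasing in $n$, by marginalization. Lemma 5 with $\lceil m/\sqrt L\rceil$ future observations therefore shows that $R^*\to\infty$. This completes (i).

Finally, let $n=o(p)$. By (25), with probability tending to one, $v_1$ is bounded and $\operatorname{tr}V^2/\operatorname{tr}V\ge v_m/2$. Theorem 2 gives an average risk of at least $cp/m$, which proves (iii). ■

**Example (continued)**

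When $m/p\to\infty$, the threshold in Theorem 4 is

$$n=\frac2{1-\log2}\,\log(p/s)\approx6.52\log(p/s).$$

When $m\sim2p$, it is about $3.87\log(p/s)$. Below the threshold, every minimax estimator loses a power of $p/s$, and the proof shows that it does so even at $\beta=0$. Above it, a minimax estimator is asymptotically as good, in maximum risk over all $\binom ps$ subset models, as the best unconstrained estimator.
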